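# VFC: A Near-Optimal Value-Function Covering Algorithm for Globally Tuning Linear Classifiers over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed bilevel methods are meant to replace grid search, but their guarantees stop at stationary points, reached at sublinear rates. We determine the cost of finding the *globally* best hyperparameters of a logistic or softmax classifier to high accuracy. There are $p$ hyperparameters, each a ridge coefficient or the weight of a data source, and $1/\kappa$ is the smallest regularization allowed. Our algorithm computes a global optimum, together with the whole solution map, from $\tilde O(\kappa^{2/3})$ network averages when $p=1$ and $\tilde O(\kappa^{p/2})$ when $p\ge2$. Its dependence on the accuracy is polylogarithmic, and it runs over every sequence of strongly connected digraphs with overhead polynomial in the number of agents. We prove that both exponents are optimal among randomized algorithms that access the data through matrix–vector products. We also prove that arbitrary protocols must exchange $\tilde\Omega(d\kappa^{p/2})$ bits in dimension $d$.

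## 1. Introduction

In decentralized learning, agents fit a common model by exchanging messages with their neighbors. Push-sum methods (Nedić & Olshevsky, 2015) and Push–Pull methods (Saadatniaki et al., 2020) do this even when the links are directed and change at every round. They take the training objective as given, so its hyperparameters must be chosen separately.

Ma et al. (2026) cast this choice as a bilevel problem over time-varying digraphs. Their algorithm, FAB, drives the squared hypergradient to zero at rate $O(K^{-2/3})$ in $K$ rounds, with a constant exponential in the number of agents. They report that it outperforms grid search. However, a fine grid finds the best hyperparameter, while a small hypergradient certifies only stationarity.

### 1.1. A Motivating Example

The experiment that motivates FAB tunes one ridge coefficient of a linear classifier. Suppose that the features are bounded and the coefficient ranges over $[1/\kappa,1]$. One training run then costs $\tilde O(\kappa)$ gradients without acceleration and $\tilde O(\sqrt\kappa)$ with it.

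Stationarity says little even here. The construction in Appendix B gives validation curves with about $\sqrt\kappa$ separate wells, whose depths can be chosen independently. One accelerated run per well would cost about $\kappa$ gradients. We show that the right exponent is $2/3$.

### 1.2. Contributions

We address the following question: *How much must a network communicate to find the globally best hyperparameters?*

(i) We propose a **V**alue-**F**unction **C**overing algorithm (VFC). It finds an $\epsilon$-global optimum with $\tilde O(\kappa^{\max\{2/3,\,p/2\}})$ network averages, where $\epsilon$ enters only through logarithms. For $p=1$ it is deterministic and shares no raw data. For $p\ge2$ it shares $\tilde O(\kappa)$ random examples, which can be avoided at the price of a factor $\kappa^{1/6}$.

(ii) We prove a matching lower bound for every $p$, at inverse-polynomial accuracy. It applies to all randomized matrix–vector algorithms, and it holds for binary logistic regression with one validation example. Thus tuning even one ridge coefficient is polynomially harder than training.

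(iii) We prove that the exponent $p/2$ is also necessary for arbitrary protocols with unlimited local computation.

### 1.3. Related Work and Challenges

**Bilevel optimization.** Centralized first-order methods reach an $\epsilon$-stationary point with $\tilde O(\mathrm{poly}(\kappa)\epsilon^{-2})$ gradients (Chen et al., 2025). These methods and FAB cover general smooth objectives and many hyperparameters. We treat a narrower class and obtain global optimality with geometric convergence.

**Regularization paths.** For one hyperparameter, $O(\epsilon^{-1/2})$ grid points or Newton steps approximate the path to training suboptimality $\epsilon$ (Giesen et al., 2012; Ndiaye et al., 2019; Zhu & Liu, 2021). Ndiaye et al. also derive global validation guarantees. The closest work is Dong et al. (2025), who fit polynomials to an analytic path in $\mathrm{polylog}(1/\epsilon)$ iterations. Their constants depend on the region of analyticity, which they take as given. To our knowledge, the optimal dependence on $\kappa$ for logistic losses was not known.

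**Tools from earlier work.** The stability of logistic Hessians goes back to Bach (2010). Our cells are shaped like Dikin ellipsoids (Nesterov & Nemirovskii, 1994), and their count has the exponent familiar from convex approximation (Dudley, 1974). One of our linear solvers combines the acceleration of Monteiro & Svaiter (2013) with the idea of Karmarkar et al. (2026) of repairing a matrix model when it fails and reusing it. The other uses sample-based preconditioning (Zhang & Xiao, 2015). Our query lower bound conditions a Gaussian matrix on adaptive products, following Braverman et al. (2020). Related lower bounds are known for several eigenvectors (Simchowitz et al., 2018) and for one linear system (Dereziński et al., 2026).

**Technical challenges.**

*1) The solution map varies at very different speeds.* Its derivative with respect to a data weight can be of order $\kappa$, so uniform cells are too numerous. We let the curvature of the lower-level value function choose the cells.

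*2) Training separately in each cell is too expensive.* We show that the data Hessians of adjacent cells differ by only $O(\kappa^{-1/2})$ in nuclear norm, so one model of the Hessian can be carried through all cells.

*3) A tuner outputs only one point.* It need not solve the training problems that it rules out. To show that it cannot skip them, we hide the optimum behind the kernel of a Gaussian matrix.

**Notation.** We write $\|v\|_M=(v^*Mv)^{1/2}$, and $\|\cdot\|_*$ is the nuclear norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$ and the number of classes. A tilde hides polylogarithmic factors.

**Definitions.** (1) An *example* is a set $S\subset\mathbb R^d$ with $0\in S$, at most $C$ elements and diameter at most $1$. Its loss is $\ell_S(y)=\log\sum_{a\in S}e^{a^\top y}$. This covers cross-entropy with $C$ classes and bounded features. A *binary example* $a$ means $S=\{0,a\}$.

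(2) An *aggregation* gives every agent the exact average of $n$ vectors in $\mathbb R^d$, one from each agent.

## 2. Methodology

The $n$ agents solve

$$
\min_{x\in\mathcal X}\ \mathcal F^*(x):=F(y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^d}\ G(x,y),\qquad G(x,y):=\sum_{l=0}^p x_lR_l(y), \tag{1}
$$

where $x_0=1$ and

$$
F=\frac1n\sum_{i=1}^n f_i,\qquad R_l(y)=h_l(y)+\tfrac12y^\top Q_ly,\qquad h_l=\frac1n\sum_{i=1}^nh_{l,i}.
$$

Agent $i$ holds the validation loss $f_i$ and the training losses $h_{l,i}$. The matrices $Q_l$ are public. If $h_l=0$, then $x_l$ is a ridge coefficient. If $Q_l=0$, it weights a data source, as in hyper-cleaning by groups. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $\mathcal F^*(x)\le\min_{\mathcal X}\mathcal F^*+\epsilon$.

FAB uses the value function $V(x)=\min_yG(x,y)$ in a penalty. We use it to define a metric. Let $M(x,y)=\nabla^2_{yy}G(x,y)$, $J(y)=[\nabla R_1(y),\dots,\nabla R_p(y)]$ and

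$$
\Gamma(x,y)=\operatorname{diag}(x_l^{-2})+J(y)^\top M(x,y)^{-1}J(y).
$$

We omit the argument $y$ when $y=y^*(x)$. Since $\partial_lV=R_l(y^*)$ and $Dy^*=-M^{-1}J$,

$$
\Gamma(x)=\nabla^2\phi(x),\qquad \phi(x):=-V(x)-\sum_{l=1}^p\log x_l. \tag{2}
$$

### 2.1. The Proposed Method

VFC covers $\mathcal X$ by cells that are small in the metric $\Gamma$ and interpolates on each cell. All agents perform the same computations on the same aggregates, so there is no consensus error.

Let $\mu=1/\kappa$. An *anchor* is a pair $(\bar x,\bar y)$ with $\bar x\in\mathcal X$ and

$$
\|\bar y-y^*(\bar x)\|_{M(\bar x)}\le\sqrt\mu/200. \tag{3}
$$

At an anchor, put $\bar M=M(\bar x,\bar y)$. A routine $\mathrm{Solve}(g)$ returns $s$ with

$$
\|s-\bar M^{-1}g\|_{\bar M}\le\tfrac14\|\bar M^{-1}g\|_{\bar M}. \tag{4}
$$

Appendix A.5 gives two implementations. The *recycling solver* keeps a model of the data Hessian and corrects it when a step fails. The *sampling solver* preconditions with a shared random sample.

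Fix $m=\Theta(\log(\kappa/\epsilon))$ with a large enough constant, and $\rho=\sqrt\mu/(1200\sqrt p)$.

**Step 1: Cell construction.** Aggregate $J(\bar y)$. Approximate $\bar M^{-1}J(\bar y)$ by $m$ rounds of iterative refinement with Solve. Let $\hat\Gamma$ be the resulting symmetrized approximation of $\Gamma(\bar x,\bar y)$. The cell is

$$
\mathcal C=\{\bar x+\rho\,\hat\Gamma^{-1/2}s:\ s\in[-1,1]^p\}.
$$

**Step 2: Interpolation.** For each of the $m^p$ tensor Chebyshev nodes $x$ of $\mathcal C$, start from $\bar y$ and repeat $m$ times

$$
y\leftarrow y-\mathrm{Solve}\big(\nabla_yG(x,y)\big). \tag{5}
$$

Aggregate $F(y)$. Interpolate both $y$ and $F(y)$ by polynomials of degree less than $m$ in each $s_l$.

**Step 3: Expansion.** While some $x'\in\mathcal C\cap\mathcal X$ lies in the interior of no cell built so far, compute $y'$ by $m$ steps of (5) at $x'$. Then apply Steps 1–3 recursively to $(x',y')$.

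> **Algorithm 1 (VFC).**
> 1. Pick $\bar x\in\mathcal X$ and obtain (3) by accelerated gradient descent.
> 2. Apply Steps 1–3 to $(\bar x,\bar y)$.
> 3. Minimize each validation interpolant over $\mathcal C\cap\mathcal X$ to accuracy $\epsilon/3$. Return the best point $\hat x$ and the piecewise polynomial model $\hat y(\cdot)$.

## 3. Convergence Analysis

### 3.1. Assumptions

**Assumption 3.1 (Communication Graph).** The digraph of every round is strongly connected. Each agent knows $n$ and its own index.

**Assumption 3.2 (Losses).** Each $f_i$ and $h_{l,i}$ is a nonnegative combination of example losses with total weight at most $1$.

**Assumption 3.3 (Regularization).** The set $\mathcal X$ is a closed box in $[\underline x,1]^p$, where $\underline x>0$. We have $0\preceq Q_l\preceq I$. For some $\mu\le1/2$, the matrix $Q(x):=\sum_{l=0}^px_lQ_l$ satisfies $Q(x)\succeq\mu I$ on $\mathcal X$.

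No relation is assumed between the data of different agents, or between training and validation data. The algorithm uses exact real arithmetic, and local computation is not counted.

### 3.2. Complexity of VFC

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold, let $\epsilon\in(0,1/2)$, and put $\mathcal L=\log^p(2/\underline x)\log^{p+1}(\kappa/\epsilon)$. VFC gives every agent an $\epsilon$-optimal point $\hat x$ and a map $\hat y$ with $\sup_{\mathcal X}\|\hat y-y^*\|\le\epsilon$, at the following cost.*

*(i) With the recycling solver, VFC is deterministic and uses*

$$O\big(\kappa^{p/2+1/6}\mathcal L\big)$$

*aggregations, each of gradients, Hessian–vector products or validation values.*

*(ii) With the sampling solver, VFC succeeds with probability at least $0.99$ within*

$$O\big(\kappa^{p/2}\mathcal L+\kappa\log(d\kappa/\underline x)\big)$$

*aggregations.*

**Impact of the number $p$ of hyperparameters.** Part (i) gives $\tilde O(\kappa^{2/3})$ for $p=1$. This is below the standard bound for a single unaccelerated training run. Part (ii) gives $\tilde O(\kappa^{p/2})$ for $p\ge2$.

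**Impact of the network size $n$.** An aggregation can be performed by flooding (Kuhn et al., 2010). In phase $i$, every agent that has agent $i$'s vector rebroadcasts it. Strong connectivity informs a new agent in each round, so $n-1$ rounds per phase suffice. One aggregation therefore takes $n(n-1)$ rounds with one vector per message. Flooding needs no mixing weights or out-degrees, but unlike FAB it uses the agents' indices. We do not optimize the dependence on $n$.

### 3.3. Lower Bounds

A *ridge instance* has binary examples, one validation example and $\mathcal X=[\mu,2\mu]^p$. Its coordinates are split into groups $y_{(1)},\dots,y_{(p)}$, and

$$
G(x,y)=\sum_jw_j\log(1+e^{a_j^\top y})+\frac12\sum_{l=1}^px_l\|y_{(l)}\|^2 .
$$

Let $A$ be the matrix with rows $a_j^\top$. A *query* chooses vectors $(v,u)$ and returns $(Av,A^\top u)$. Everything except $A$ is public. A gradient, a Hessian–vector product or a single example can be obtained from $O(1)$ queries, so each aggregation of VFC costs $O(1)$ queries.

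**Theorem 3.5.** *For every $p\ge1$ there is $c_p>0$ such that the following holds for all large $\kappa$. Suppose that a randomized algorithm makes at most $T$ adaptive queries and, on every ridge instance, returns a $\kappa^{-c_p}$-optimal point with probability at least $2/3$. Then*

$$
T=\Omega\big(\kappa^{2/3}/\log^8\kappa\big)\quad(p=1),\qquad T=\Omega\big(\kappa^{p/2}/\log^{2p+4}\kappa\big)\quad(p\ge2).
$$

*The hard instances have dimension polynomial in $\kappa$.*

Together with Theorem 3.4, this shows that the query complexity of high-accuracy global tuning is

$$
\tilde\Theta\big(\kappa^{\max\{2/3,\ p/2\}}\big).
$$

The next result places no restriction on how agents process their data.

**Theorem 3.6.** *For every $p\ge1$ there is $c_p>0$ such that the following holds for all large $\kappa$ and all $\kappa^{p/2}\le d\le\kappa^p$. Consider a randomized two-agent protocol after which, on every ridge instance in dimension $d$, the first agent outputs a $\kappa^{-c_p}$-optimal point with probability at least $2/3$. In the worst case it exchanges $\Omega(d\kappa^{p/2}/\log^{2p}\kappa)$ bits.*

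Messages of $\tilde O(d)$ bits must therefore number $\tilde\Omega(\kappa^{p/2})$. For $p\ge2$, this matches the number of vectors that VFC sends, up to logarithmic factors.

## 4. Conclusion

A fixed number of ridge coefficients and source weights of a linear classifier can be tuned globally over any sequence of strongly connected digraphs. The optimal exponent of $\kappa$ in the query model is $\max\{2/3,p/2\}$.

The results have several limits. The lower bounds concern worst-case data and inverse-polynomial accuracy. For $p=1$, the exponent $2/3$ is proved for matrix–vector algorithms, while for arbitrary protocols we prove $1/2$. VFC needs more memory and local computation than FAB, and we have not analyzed rounding errors or run experiments.

## Appendix A. Proof of Theorem 3.4

### A.1. Preliminaries

For an example $S$, let $\pi_a(y)=e^{a^\top y}/\sum_be^{b^\top y}$ and $\bar a=\sum_a\pi_aa$. Then $\nabla\ell_S=\bar a$ and

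$$
\nabla^2\ell_S=\sum_a\pi_a(a-\bar a)(a-\bar a)^\top=\tfrac12\sum_{a,b}\pi_a\pi_b(a-b)(a-b)^\top, \tag{6}
$$

$$
\nabla^3\ell_S[u]=\sum_a\pi_a\,\big(u^\top(a-\bar a)\big)\,(a-\bar a)(a-\bar a)^\top. \tag{7}
$$

Thus $\ell_S$ is nonnegative and $1$-Lipschitz, and $\operatorname{tr}\nabla^2\ell_S\le1/2$. We write $H(x,y)=M(x,y)-Q(x)$ for the data Hessian.

For every positive $x$, the matrix $Q(x)$ dominates a positive multiple of $Q(x')$ with $x'\in\mathcal X$. Hence $y^*$ and $V$ are smooth on $(0,\infty)^p$. On $(0,2]^p$,

$$
0\le x_l\partial_lV(x)=x_lR_l(y^*(x))\le V(x)\le G(x,0)\le\bar V:=(2p+1)\log C. \tag{8}
$$

**Lemma A.1.** *Let $\bar x\in(0,\infty)^p$, $y\in\mathbb R^d$ and $M_0=M(\bar x,y)$. The functions $G(x,y+u)$ and $F(y+u)$ extend holomorphically to a neighborhood of the complex region $|x_l/\bar x_l-1|\le1/200$, $\|u\|\le1/50$. On that region, $|F(y+u)-F(y)|\le1$ and*

$$
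\big\|M_0^{-1/2}\big(M(x,y+u)-M_0\big)M_0^{-1/2}\big\|\le1/20 .
$$

*Proof.* We have $\ell_S(y+u)=\ell_S(y)+\log\sum_a\pi_a(y)e^{a^\top u}$. The sum is within $e^{1/50}-1<0.0203$ of $1$. This gives the extension and the bound on $F$.

Likewise, $\pi_a(y+u)/\pi_a(y)=\big(\sum_b\pi_b(y)e^{(b-a)^\top u}\big)^{-1}$ is within $0.021$ of $1$. By (6), $M_0$ is a sum of real positive semidefinite terms. The matrix $M(x,y+u)$ is the same sum, with each term multiplied by a complex number within $1.021^2\cdot1.005-1<1/20$ of $1$. Cauchy–Schwarz gives the claim. ∎

### A.2. Proof Sketch

**Step 1: Local structure.** On a ball of radius $\Theta(\sqrt\mu)$ in the metric $\Gamma$, the solution map is holomorphic and (5) contracts.

**Step 2: Counting cells.** By (2) and (8), $\Gamma$ is the Jacobian of an injective map with controlled range. This bounds its volume and gives $\tilde O(\kappa^{p/2})$ cells.

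**Step 3: Sharing work.** Keeping a Hessian model accurate to tolerance $\delta$ costs $O(\sqrt\mu/\delta)$ products per cell on average. Each solve then costs $O(\sqrt{\delta\kappa})$ products. Both are $\kappa^{1/6}$ at $\delta=\mu^{2/3}$.

### A.3. Behavior near an Anchor

Fix $\bar x\in\mathcal X$. Put $y_0=y^*(\bar x)$, $M_0=M(\bar x)$ and $\Gamma_0=\Gamma(\bar x)$. Define the complex balls

$$
\mathcal D=\{x:\|x-\bar x\|_{\Gamma_0}\le\sqrt\mu/200\},\qquad\mathcal B=\{y:\|y-y_0\|_{M_0}\le\sqrt\mu/50\}.
$$

Since $\Gamma_0\succeq\operatorname{diag}(\bar x_l^{-2})$ and $M_0\succeq\mu I$, Lemma A.1 applies on $\mathcal D\times\mathcal B$.

**Lemma A.2.**

*(a) The map $y^*$ extends holomorphically to $\mathcal D$, where $\|y^*(x)-y_0\|_{M_0}\le\sqrt\mu/190$.*

*(b) For real $(x,y)\in\mathcal D\times\mathcal B$, we have $0.9\,\Gamma_0\preceq\Gamma(x,y)\preceq1.1\,\Gamma_0$.*

*(c) For real $(x,y)\in\mathcal D\times\mathcal B$, we have $\|H(x,y)-H(\bar x,y_0)\|_*=O(\sqrt\mu)$.*

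*(d) If $(\bar x,\bar y)$ is an anchor and $x\in\mathcal D$ is real, then (5), started at $\bar y$, stays in $\mathcal B$. Each step at least halves $\|y-y^*(x)\|_{M_0}$.*

*Proof.* (a) By Lemma A.1, the map $y\mapsto y-M_0^{-1}\nabla_yG(x,y)$ is a $1/20$-contraction on $\mathcal B$ in the $M_0$-norm. It moves $y_0$ by

$$\|J(y_0)(x-\bar x)\|_{M_0^{-1}}\le\|x-\bar x\|_{\Gamma_0}\le\sqrt\mu/200 .$$

So it maps $\mathcal B$ into itself and has a fixed point within $\sqrt\mu/190$ of $y_0$. The fixed point is a uniform limit of holomorphic iterates. For real $x$ it is real and equals $y^*(x)$.

(b) Let $\xi\in\mathbb R^p$. On the segment from $y_0$ to $y$, the matrix $\sum_l\xi_l\nabla^2R_l$ lies between $\pm\frac{21}{20}\max_l|\xi_l/\bar x_l|\,M_0$. Integrating gives

$$\|(J(y)-J(y_0))\xi\|_{M_0^{-1}}\le0.021\,\|\xi\|_{\Gamma_0}.$$

Hence replacing $J(y_0)$ by $J(y)$ multiplies the form $\xi^\top\Gamma_0\xi$ by a factor in $[0.979^2,1.021^2]$. Replacing $(\bar x,M_0)$ by $(x,M(x,y))$ multiplies it by a further factor in $[20/21,20/19]$. The product lies in $[0.9,1.1]$.

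(c) Changing $\bar x$ to $x$ changes $H$ by at most $\frac12\sum_l|x_l-\bar x_l|=O(\sqrt\mu)$ in nuclear norm. Now let $u=y-y_0$. At $\bar x$ the examples have total weight at most $p+1$. By (6), (7), $\|a-\bar a\|\le1$ and Cauchy–Schwarz, the derivative of $H$ in direction $u$ has nuclear norm at most $\sqrt{(p+1)\,u^\top Hu}$. Along the segment, $u^\top Hu\le\frac{21}{20}\|u\|_{M_0}^2\le\mu$.

(d) Let $e=y-y^*(x)$ with $y\in\mathcal B$. Then $g=\nabla_yG(x,y)=\tilde Me$, where $\tilde M$ is an averaged Hessian. Both $\tilde M$ and $\bar M$ lie between $\frac{19}{20}M_0$ and $\frac{21}{20}M_0$. Therefore $\|e-\bar M^{-1}g\|_{M_0}\le\frac2{19}\|e\|_{M_0}$.

By (4), Solve adds an error of at most $\frac14(21/19)^{3/2}\|e\|_{M_0}$. The two factors sum to less than $1/2$. The initial error is at most $\sqrt\mu(\frac1{200}+\frac1{190})$. Since $\frac1{200}+\frac2{190}<\frac1{50}$, all iterates stay in $\mathcal B$. ∎

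By (d), each pair $(x',y')$ created in Step 3 is an anchor, provided that $\mathcal C\subset\mathcal D$. We check this inclusion next.

### A.4. The Number of Cells

By (3) and (8), $\|\bar x_l\nabla R_l(\bar y)\|=O(1)$. So Step 1 computes each entry of $\operatorname{diag}(\bar x)\Gamma(\bar x,\bar y)\operatorname{diag}(\bar x)\succeq I$ with error $O(4^{-m}\kappa)$. With Lemma A.2(b), this gives

$$
\tfrac12\Gamma_0\preceq\hat\Gamma\preceq2\Gamma_0. \tag{9}
$$

Since $4\sqrt{2p}\,\rho<\sqrt\mu/200$, the map $s\mapsto\bar x+\rho\hat\Gamma^{-1/2}s$ sends the complex polydisc $\{|s_l|\le4\}$ into the interior of $\mathcal D$.

**Lemma A.3.** *If Solve satisfies (4), then VFC stops after building $N=O(\kappa^{p/2}\log^p(2/\underline x))$ cells, and they cover $\mathcal X$.*

*Proof.* A new anchor $x'$ is outside the interior of the cell of each earlier anchor $\bar x$. By (9), $\|x'-\bar x\|_{\Gamma(\bar x)}\ge\rho/\sqrt2$.

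The real ellipsoids $\mathcal E(\bar x)=\{x:\|x-\bar x\|_{\Gamma(\bar x)}\le\rho/4\}$ are therefore disjoint. Indeed, Lemma A.2(b) at a common point would give $\Gamma(\bar x)\preceq\frac{11}9\Gamma(x')$, and then

$$\|x'-\bar x\|_{\Gamma(\bar x)}\le\tfrac\rho4\big(1+\sqrt{11/9}\big)<\rho/\sqrt2 .$$

Each ellipsoid lies in $[\underline x/2,2]^p$. By Lemma A.2(b), it satisfies $\int_{\mathcal E}\sqrt{\det\Gamma}=\Omega(\mu^{p/2})$.

Cover $[\underline x/2,2]^p$ by $O(\log^p(2/\underline x))$ boxes $B=\prod_l[\alpha_l,2\alpha_l]\subset(0,2]^p$. The map $\nabla\phi$ is injective because $\phi$ is strictly convex. On $B$, (8) gives $0\le-\partial_l\phi\le(1+\bar V)/\alpha_l$. Cauchy–Schwarz and a change of variables yield

$$
\int_B\sqrt{\det\Gamma}\ \le\ \sqrt{\operatorname{vol}(B)\operatorname{vol}(\nabla\phi(B))}\ \le\ (1+\bar V)^{p/2}.
$$

This bounds $N$.

At termination, every covered point of $\mathcal X$ is interior to some cell. The covered set is thus nonempty, closed and relatively open in the connected set $\mathcal X$. It equals $\mathcal X$. ∎

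### A.5. Cost of the Linear Solves

VFC makes $O(Nm^{p+1})$ calls to Solve.

**Lemma A.4 (Recycling solver).** *All calls can be implemented deterministically with $O(\kappa^{2/3}+Nm^{p+1}\kappa^{1/6})$ Hessian–vector products in total.*

*Proof.* Let $\delta=\mu^{2/3}$, and write $\bar M=H+Q$ at the current anchor. Keep a symmetric matrix $\hat H$, initially zero, across all calls. Put $E=H-\hat H$.

*Repairs.* Suppose that a unit vector $v$ satisfies $\|Ev\|>\delta$. Let $\Pi$ project onto $\operatorname{span}\{v,Ev\}$. Two products determine $E\Pi$. Add $E\Pi+\Pi E-\Pi E\Pi$ to $\hat H$, which replaces $E$ by $(I-\Pi)E(I-\Pi)$. Splitting $E$ into its positive and negative parts gives

$$
\|(I-\Pi)E(I-\Pi)\|_*\le\|E\|_*-\operatorname{tr}(\Pi|E|),\qquad \operatorname{tr}(\Pi|E|)\ge\|\Pi E\Pi\|_*\ge\|Ev\|>\delta .
$$

So each repair lowers $\|E\|_*$ by more than $\delta$.

Initially $\|E\|_*=O(1)$. The recursion changes the current anchor at most $2N$ times, always between a parent and a child. Both lie in the parent's set $\mathcal D\times\mathcal B$. By Lemma A.2(c), each change adds $O(\sqrt\mu)$ to $\|E\|_*$. The total number of repairs is therefore

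$$O\big((1+N\sqrt\mu)/\delta\big)=O(\kappa^{2/3}+N\kappa^{1/6}).$$

*One step.* Let $\varphi(s)=\frac12s^\top\bar Ms-g^\top s$, with minimizer $s^*$, and let $w$ be given. While $\hat H$ has an eigenvalue below $-\delta$, repair at a corresponding unit eigenvector. This is allowed because $H\succeq0$. Then set

$$s=w-(\hat H+Q+2\delta I)^{-1}\nabla\varphi(w),\qquad\text{so that}\qquad\nabla\varphi(s)=(2\delta I-E)(w-s).$$

If $\|E(w-s)\|>\delta\|w-s\|$, repair in that direction and restart the step. Otherwise $\|\nabla\varphi(s)-2\delta(w-s)\|\le\delta\|w-s\|$. Squaring gives

$$
\langle\nabla\varphi(s),w-s\rangle\ge\|\nabla\varphi(s)\|^2/(4\delta). \tag{10}
$$

Each attempt costs $O(1)$ products, and failed attempts are charged to repairs.

*Acceleration.* Let $s_0=v_0=0$, $\lambda_j=j/(4\delta)$ and $\Lambda_j=\sum_{i\le j}\lambda_i=j(j+1)/(8\delta)$. Apply the step above to $w_j=(\Lambda_{j-1}s_{j-1}+\lambda_jv_{j-1})/\Lambda_j$ to obtain $s_j$. Put $g_j=\nabla\varphi(s_j)$ and $v_j=v_{j-1}-\lambda_jg_j$.

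By convexity, the increment of $\Lambda_j(\varphi(s_j)-\varphi(s^*))+\frac12\|v_j-s^*\|^2$ is at most

$$\Lambda_j\langle g_j,s_j-w_j\rangle+\tfrac12\lambda_j^2\|g_j\|^2,$$

which is nonpositive by (10). Hence

$$\|s_j-s^*\|_{\bar M}^2\le\|s^*\|^2/\Lambda_j\le8\delta\kappa j^{-2}\|s^*\|_{\bar M}^2 .$$

Thus (4) holds after $\lceil12\sqrt{\delta\kappa}\rceil=O(\kappa^{1/6})$ steps. ∎

**Lemma A.5 (Sampling solver).** *After $O(\kappa\log(d\kappa/\underline x))$ aggregations, with probability at least $0.99$, every call can be implemented with eight Hessian–vector products.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $Z_j$ are independent $d\times d$ matrices with $0\preceq Z_j\preceq\eta I$ and $\sum_j\mathbb EZ_j=I$, then $\frac12I\preceq\sum_jZ_j\preceq\frac32I$ except with probability $2de^{-1/(12\eta)}$.

For the analysis, fix the cover built by the deterministic variant. Let $N_0$ be the bound of Lemma A.3 on its size. Pad every $h_{l,i}$ with the example $\{0\}$ so that its weights sum to one. Draw

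$$\big\lceil12(p+2)\kappa\log(200dN_0)\big\rceil$$

independent examples from each $h_l$, by choosing a uniform agent and then one of its examples by weight. Broadcasting one example takes $O(1)$ aggregations. Let $\hat M(x,y)$ be $M(x,y)$ with each $h_l$ replaced by its sample average.

Let $x$ be the center of a cell of the fixed cover. Then $M(x)^{-1/2}\hat M(x,y^*(x))M(x)^{-1/2}$ is an average of independent positive semidefinite matrices with mean $I$ and norm at most $(p+2)\kappa$. With probability at least $0.99$, we have $\frac12M\preceq\hat M\preceq\frac32M$ at all these points.

For any anchor $(\bar x,\bar y)$, the point $\bar x$ lies in a cell of the fixed cover. Apply Lemma A.1 to both $M$ and $\hat M$, first to move from its center to $(\bar x,y^*(\bar x))$ and then to move to $(\bar x,\bar y)$. Each move loses a factor of at most $21/19$. Hence $\frac13\bar M\preceq\hat M(\bar x,\bar y)\preceq2\bar M$.

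The iteration $s\leftarrow s+\frac13\hat M(\bar x,\bar y)^{-1}(g-\bar Ms)$ therefore contracts by $5/6$ in the $\bar M$-norm. Eight steps from zero give (4). ∎

### A.6. Accuracy and Total Cost

Fix a cell. By Lemmas A.1 and A.2(a), the functions $y^*-y_0$ and $\mathcal F^*-F(y_0)$ are holomorphic in $s$ and bounded by $1$ on $\{|s_l|\le4\}$. Their Taylor coefficients of total degree $j$ have norm at most $4^{-j}$. Truncating to degree less than $m$ in each variable leaves an error of at most $p(4/3)^p4^{-m}$ on $[-1,1]^p$.

By Lemma A.2(d), the values at the nodes have error at most $2^{-m}$. Tensor Chebyshev interpolation has Lebesgue constant at most $m^p$. Both interpolants therefore have error $O(m^p2^{-m})\le\epsilon/3$. The cells cover $\mathcal X$, so $\hat y$ has the stated accuracy and $\hat x$ is $\epsilon$-optimal.

The first anchor costs $O(\sqrt\kappa\log\kappa)$ gradients, because $G(\bar x,\cdot)$ is $O(1)$-smooth and $\mu$-strongly convex and $\|y^*(\bar x)\|=O(\sqrt\kappa)$. The other aggregations outside Solve number $O(Nm^{p+1})$. Lemmas A.3–A.5 now give both bounds. ∎

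## Appendix B. Proofs of Theorems 3.5 and 3.6

### B.1. Preliminaries and Proof Sketch

Throughout, $\kappa\to\infty$ with $p$ fixed, and $L=\log\kappa$. We write $O^*(t)$ for a quantity bounded by $\kappa^ct$, where $c$ depends only on $p$.

Split $[\mu,2\mu]$ into $\lfloor\sqrt\kappa/L^2\rfloor$ equal intervals. Their products partition $\mathcal X$ into boxes $\mathcal X_1,\dots,\mathcal X_K$, where

$$K=\lfloor\sqrt\kappa/L^2\rfloor^p.$$

We first make the validation loss in each box report one bilinear form of a resolvent. We then show that adaptive queries uncover the kernel of a Gaussian matrix slowly. Finally, we level the $K$ wells and deepen one of them by a perturbation inside that kernel.

We use one standard Gaussian fact, which follows by induction from rotation invariance. Suppose that a standard Gaussian vector is measured along adaptively chosen orthonormal directions. Given the results, its component orthogonal to those directions is still standard Gaussian.

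### B.2. Embedding Bilinear Forms in the Validation Loss

**Lemma B.1.** *There are functions $\beta_k:\mathcal X_k\to(0,1]$, depending only on $p$ and $\kappa$, with $\sup\beta_k\ge2^{-2p-1}$ and the following property. For each $c_0>0$ there is $c_1>0$ such that, for large $\kappa$, some $\alpha\ge\kappa^{-c_1}$ works for all of the following data.*

*Let $b_1,\dots,b_K$, $b'_1,\dots,b'_K$ and the $N_Z$ rows of a matrix $Z$ lie in the unit ball of $\mathbb R^D$. Put*

$$W=Z^\top Z/(8N_Z),\qquad \mathcal R(x_1)=x_1(W+x_1I)^{-1}.$$

*Then there is a ridge instance in dimension $D+2K(p-1)+2p+2$ with*

$$
\Big|\frac{\log2-\mathcal F^*(x)}{\alpha}-\beta_k(x)\,b_k'^\top\mathcal R(x_1)b_k\Big|\le\kappa^{-c_0}\qquad\text{for all }x\in\mathcal X_k. \tag{11}
$$

*Its training set contains the rows of $\pm Z$, one pair of examples depending on each $b_k$, and one pair depending on each $b'_k$. The remaining examples and all weights do not depend on the entries of these vectors or of $Z$.*

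*Proof.* **Coordinates that locate $x$.** Group $l$ contains two coordinates $t_l,t_l'$. Add the examples $-\sqrt\mu\,e_{t_l}$ and $-\sqrt\mu\,e_{t'_l}$, with weights $w_0=1/(12p)$ and $2w_0$. Write $x_l=\mu\chi$ with $\chi\in[1,2]$. With only these examples, the minimizer is $(t_l,t'_l)=\sqrt\kappa\,(\xi_1(\chi),\xi_2(\chi))$, where

$$\chi\,\xi_i(1+e^{\xi_i})=i\,w_0,\qquad i=1,2.$$

These functions do not depend on $\kappa$. They satisfy $0<\xi_1<\xi_2$ and

$$\frac{d\log\xi_i}{d\log\chi}=-\Big(1+\frac{\xi_i}{1+e^{-\xi_i}}\Big)^{-1}.$$

So $\theta=\xi_1/\xi_2\in(0,1)$ has a strictly negative derivative on $[1,2]$.

Let $\mu\chi_{k,l}$ be the $l$-th coordinate of the center of $\mathcal X_k$, and put $q_{k,l}=\frac12(e_{t_l}-\theta(\chi_{k,l})e_{t'_l})$. Let $\tau_{k,l}(x)$ be the inner product of $q_{k,l}$ with the minimizer above. It vanishes at $\chi=\chi_{k,l}$, and $|\tau_{k,l}|\ge c\sqrt\kappa\,|\chi-\chi_{k,l}|$ for a constant $c>0$. Define

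$$\gamma_k(x)=\prod_{l=1}^p\operatorname{sech}^2\big(\tau_{k,l}(x)/2\big),\qquad\beta_k(x)=(\mu/x_1)^{2p+1}\gamma_k(x)^2.$$

Then $\gamma_k=1$ at the center of $\mathcal X_k$, and $\gamma_k\le4e^{-cL^2/2}$ outside $\mathcal X_k$.

**The remaining coordinates.** They form a vector $z$ in group 1. It consists of a copy of $\mathbb R^D$, two coordinates "in" and "out", and $2K(p-1)$ intermediate coordinates. Give each row of $Z$ and of $-Z$ the weight $1/(4N_Z)$. At $z=0$ these examples have Hessian $W$.

For each $k$, form a sequence $u_0,\dots,u_p$ with $u_0=e_{\rm in}$, $u_p=b_k$ and $p-1$ unused intermediate basis vectors in between. Form a second such sequence from $e_{\rm out}$ to $b'_k$. For each sequence and each $l\in\{1,\dots,p\}$, add the two examples

$$q_{k,l}\pm\tfrac12(u_{l-1}-u_l),$$

each with weight $8\omega$. Here $\omega$ is a small power of $1/\kappa$, chosen below. These examples have norm at most $1$.

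Finally, add the example $-e_{\rm in}$ with weight $\omega'=\omega^{2p+1}$. For small $\omega$ the total weight is at most $1$. The validation example is $-e_{\rm out}$.

**The solution.** Omit the example $-e_{\rm in}$ for a moment. The objective is then even in $z$, so its minimizer has $z=0$ and its Hessian there is block diagonal. By strong convexity, the coordinates $t_l,t_l'$ are within $O^*(\omega)$ of the values computed above.

The $z$-block of the Hessian is $B+\omega\Lambda$, where $B=(W\oplus0)+x_1I$. The matrix $\Lambda$ is the sum, over all added pairs, of

$$\big(\operatorname{sech}^2(\tau_{k,l}/2)+O^*(\omega)\big)(u_{l-1}-u_l)(u_{l-1}-u_l)^\top.$$

Restoring the example $-e_{\rm in}$ moves the minimizer by at most $\kappa\omega'$. Expanding the optimality condition, with (7) bounding the remainder, gives

$$z=\tfrac12\omega'(B+\omega\Lambda)^{-1}e_{\rm in}+O^*(\omega'^2).$$

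Order the $z$-coordinates in levels $0,\dots,2p$ along the sequences, with "in" at level $0$, $\mathbb R^D$ at level $p$, and "out" at level $2p$. The matrix $B$ preserves levels, and $\Lambda$ changes them by at most one. So the first term of the Neumann series that reaches "out" has order $2p$, and it raises the level at each step. Hence

$$
e_{\rm out}^\top(B+\omega\Lambda)^{-1}e_{\rm in}=\omega^{2p}\Big[x_1^{-2p}\sum_{j,k}\gamma_j\gamma_k\,b_j'^\top(W+x_1I)^{-1}b_k+O^*(\omega)\Big].
$$

On a given box, all terms except its own diagonal term are smaller than any power of $1/\kappa$. Also, $\mathcal F^*=\log2-z_{\rm out}/2+O(z_{\rm out}^2)$. With $\alpha=\omega^{4p+1}\kappa^{2p+1}/4$, the left side of (11) is therefore $O^*(\omega)$. Choose $\omega$ to make it at most $\kappa^{-c_0}$. ∎

### B.3. Adaptive Queries and a Random Kernel

**Lemma B.2.** *Let $X\in\mathbb R^{(D-r)\times D}$ have i.i.d. centered Gaussian entries, with $1\le r\le D/2$. Let $P$ project onto $\ker X$. Consider $N_1$ deterministic algorithms, each making at most $t\le D/4$ adaptive products with $X$ or $X^\top$. Let $\Pi_i$ project onto the span of the vectors $v$ for which algorithm $i$ requests $Xv$. Then*

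$$\mathbb E\max_{i\le N_1}\operatorname{tr}(\Pi_iP)\le\frac{8t}{D}\,(r+\log N_1).$$

*Proof.* Fix one algorithm. We may assume that its right queries $v_1,v_2,\dots$ are orthonormal. After each right query $v$, also reveal $X^\top(Xv)$.

Condition on everything revealed before a right query $v$. Let $\mathcal V$ and $\mathcal U$ be the spans of the earlier right and left queries, including the added ones. Both have dimension at most $t$. Moreover, $X\mathcal V\subseteq\mathcal U$ and $v\perp\mathcal V$.

The matrix $\Pi_{\mathcal U}X$ is known. The matrix $\tilde X=(I-\Pi_{\mathcal U})X$ vanishes on $\mathcal V$, and it is conditionally an isotropic Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$. Put

$$\mathcal S=(I-\Pi_{\mathcal V})\ker(\Pi_{\mathcal U}X),\qquad\mathcal K=(I-\Pi_{\mathcal V})\ker X=\ker(\tilde X|_{\mathcal S}).$$

The space $\mathcal S$ is known and has dimension $d'\ge D-2t\ge D/2$. By rotation invariance, $\mathcal K$ is a uniformly random subspace of $\mathcal S$. Its dimension is at most $r$.

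For every unit vector $w\in\ker X$, we have $\langle w,v\rangle=\langle(I-\Pi_{\mathcal V})w,v\rangle\le\|\Pi_{\mathcal K}v\|$. Hence $\|Pv\|\le\|\Pi_{\mathcal K}v\|$. The moments of the beta distribution give

$$\mathbb E\|Pv\|^{2j}\le\prod_{i<j}\frac{r+2i}{d'+2i}\le\mathbb E\big(2\chi_r^2/D\big)^j.$$

Therefore $\mathbb E\exp(D\|Pv\|^2/8)\le\mathbb E\exp(\chi^2_r/4)=2^{r/2}$.

Since $\operatorname{tr}(\Pi_iP)=\sum_s\|Pv_s\|^2$ has at most $t$ terms, convexity gives $\mathbb E\exp\big(\frac D{8t}\operatorname{tr}(\Pi_iP)\big)\le2^{r/2}$. Sum over $i$ and apply Jensen's inequality. ∎

### B.4. Proof of Theorem 3.5

**The matrix $X$.** If $p=1$, set $r=\lceil KL\rceil$ and $D=\lfloor\kappa^{2/3}/L^3\rfloor$. If $p\ge2$, set $r=D=K$. Let $X\in\mathbb R^{(D-r)\times D}$ have independent $N(0,1/D)$ entries, and let $P$ project onto its kernel. When $p\ge2$, $X$ has no rows and $P=I$.

Put $\vartheta=1/(32(2D-r))$. For $k\le K$, define

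$$\nu_k=Pe_k/\|Pe_k\|,\qquad\hat e_k(x_1)=x_1(\vartheta X^\top X+x_1I)^{-1}e_k.$$

We claim that with probability $1-o(1)$ all rows of $X$ have norm at most $2$ and

$$
\Big\|\tfrac Dr(P_{jk})_{j,k\le K}-I\Big\|=o(1),\qquad P_{kk}\le\|\hat e_k\|^2\le e_k^\top\hat e_k\le P_{kk}+o(r/D), \tag{12}
$$

uniformly in $k\le K$ and $x_1\in[\mu,2\mu]$. This is trivial for $p\ge2$, so let $p=1$.

The row bound is a chi-square tail estimate. For a fixed unit vector $u$ and $\eta\in(0,1)$, the Johnson–Lindenstrauss estimate gives $\Pr(|\frac Dru^\top Pu-1|>\eta)\le2e^{-c\eta^2r}$. Take $\eta=L^{-1/3}$ and a $1/4$-net of the unit sphere of $\mathbb R^K$ with $9^K$ points. This proves the first part of (12).

In the second part, the first two inequalities follow from the spectral decomposition of $X^\top X$. For the last, the inverse Wishart formula gives $\mathbb E\operatorname{tr}(X^\top X)^+=D(D-r)/(r-1)$. So the trace is at most $LD^2/r$ with probability $1-o(1)$. The eigenvectors of $X^\top X$ may be taken Haar distributed, so all their entries have magnitude at most $L/\sqrt D$ with probability $1-o(1)$. On these events,

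$$e_k^\top\hat e_k-P_{kk}\le\frac{x_1}\vartheta\,e_k^\top(X^\top X)^+e_k=O\Big(\frac{\mu L^3D^2}{r}\Big)=O(L^{-4})\,\frac rD.$$

This proves the claim.

**The instance.** Let $j$ be uniform in $\{1,\dots,K\}$, and let $Y_0$ be a $D\times D$ standard Gaussian matrix. Take $X$, $j$ and $Y_0$ independent. For a small power $\sigma$ of $1/\kappa$, chosen below, set

$$Y=Y_0-L^2\nu_j\nu_j^\top,\qquad Z=\frac12\begin{bmatrix}X\\ \sigma(I+\sigma Y)\end{bmatrix}.$$

With probability $1-o(1)$, we have $\|Y_0\|\le3\sqrt D$ and the rows of $Z$ have norm at most $1$. In Lemma B.1,

$$W=\vartheta\big(X^\top X+\sigma^2I+\sigma^3(Y+Y^\top)+\sigma^4Y^\top Y\big).$$

Let $\mathcal R_0$ be $\mathcal R$ with $Y$ replaced by $0$. Put

$$\psi_k=\sup_{x\in\mathcal X_k}\beta_k(x)\,e_k^\top\mathcal R_0(x_1)e_k,\qquad\underline\psi=2^{-2p-2}r/D.$$

Let $\lambda_k$ be $\min\{1,\underline\psi/\psi_k\}$, rounded down to a multiple of $\sigma^4$. Apply Lemma B.1 with $b_k=e_k$ and $b'_k=\lambda_ke_k$. The vector $\lambda$ depends only on $X$ and takes at most $N_1=(1+\sigma^{-4})^K$ values. We give it to the algorithm for free.

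**A near-optimal point reveals $j$.** We have $\mathcal R_0e_k=\hat e_k+O^*(\sigma^2)$. The resolvent identity gives

$$
e_k^\top\mathcal Re_k=e_k^\top\mathcal R_0e_k-\frac{2\vartheta\sigma^3}{x_1}\,\hat e_k^\top Y\hat e_k+O^*(\sigma^4). \tag{13}
$$

Given $X$, the ratio $\hat e_k^\top Y_0\hat e_k/\|\hat e_k\|^2$ is standard Gaussian. On the events above, it is $O^*(1)$-Lipschitz in $x_1$. A union bound over $k$ and a polynomial grid shows that its magnitude is at most $L$ throughout, with probability $1-o(1)$.

Also, $\langle\nu_j,\hat e_k\rangle=P_{jk}/\sqrt{P_{jj}}$. So (12) gives, uniformly,

$$\hat e_k^\top Y\hat e_k=-L^2\,\frac rD\big(\mathbf 1\{k=j\}+o(1)\big).$$

Let $\zeta=\vartheta\sigma^3L^2\kappa$. Choose $\sigma$ so small that $\zeta=o(1)$, the $O^*(\sigma^2)$ error is $o(r/D)$, and the $O^*(\sigma^4)$ errors are $o(\zeta r/D)$. Then $e_k^\top\mathcal R_0e_k=(1+o(1))r/D$. Consequently $\psi_k\ge\underline\psi$ and $\lambda_k\psi_k=\underline\psi(1+o(\zeta))$. Equation (13) becomes

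$$e_k^\top\mathcal Re_k=e_k^\top\mathcal R_0e_k\Big[1+\frac{2\mu}{x_1}\,\zeta\big(\mathbf 1\{k=j\}+o(1)\big)\Big].$$

Thus the supremum of $\beta_k\,b_k'^\top\mathcal Rb_k$ over $\mathcal X_k$ is at least $\underline\psi(1+\zeta-o(\zeta))$ for $k=j$. For $k\ne j$ it is at most $\underline\psi(1+o(\zeta))$.

Choose $c_0$ with $\kappa^{-c_0}=o(\underline\psi\zeta)$, and set $c_p=c_0+c_1$. By (11), every $\kappa^{-c_p}$-optimal point lies in $\mathcal X_j$. The algorithm therefore identifies $j$ with probability at least $2/3-o(1)$. Fix its random bits so that this remains true, and stop it after $T$ queries on every input.

**Few queries do not reveal $j$.** One query to $A$ can be answered from one product with each of $X$, $X^\top$, $Y$ and $Y^\top$. The products with $X$ and $Y$ use the same vector. Let $\Pi$ project onto the span of the at most $2T$ vectors multiplied by $Y$ or $Y^\top$.

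Fix $X$ satisfying (12). Let $\mathbb P_j$ be the law of these answers for a given $j$, and let $\mathbb P_0$ be their law when $Y=Y_0$. Decompose the products with $Y$ into orthonormal scalar measurements. Each is conditionally $N(0,1)$ under $\mathbb P_0$. Under $\mathbb P_j$ it is shifted by the corresponding coefficient of $-L^2\nu_j\nu_j^\top$.

Every measurement is orthogonal to all matrices of the form $(I-\Pi)\Xi(I-\Pi)$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac12L^4\,\mathbb E_0\big[1-\|(I-\Pi)\nu_j\|^4\big]\le L^4\,\mathbb E_0\|\Pi\nu_j\|^2 .$$

By (12), $\sum_j\nu_j\nu_j^\top\preceq2P$. Under $\mathbb P_0$ the output does not depend on $j$. Apply Pinsker's inequality, then average over $j$ and $X$ using Jensen's inequality:

$$
\frac23-o(1)\le\frac1K+L^2\sqrt{\mathbb E\operatorname{tr}(\Pi P)/K}. \tag{14}
$$

Here the expectation is over $X$ and $Y_0$, with the algorithm run on $Y=Y_0$.

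If $p\ge2$, then $\operatorname{tr}(\Pi P)\le2T$. So (14) gives $T=\Omega(K/L^4)$, as claimed.

If $p=1$, we may assume $T\le D/12$. Fix $Y_0$, which is independent of $X$. Each possible value of $\lambda$ defines a deterministic algorithm that queries $X$. Let it also request $Xu$ whenever it uses $Y_0^\top u$. It then makes at most $3T$ products, and $\Pi$ projects onto the span of its right queries.

Since $\log N_1=O(KL)$, Lemma B.2 gives $\mathbb E\operatorname{tr}(\Pi P)=O(TKL/D)$. Now (14) yields

$$T=\Omega(D/L^5)=\Omega(\kappa^{2/3}/L^8).$$

This completes the proof. ∎

### B.5. Proof of Theorem 3.6

Deciding whether two privately held subsets of an $N$-element set intersect, with error at most $1/3$, requires $\Omega(N)$ bits (Kalyanasundaram & Schnitger, 1992).

Put $D=d-2K(p-1)-2p-2$, so $D\ge d/2$ for large $\kappa$. The agents hold subsets of $\{1,\dots,K\}\times\{1,\dots,D\}$. Let $\sqrt D\,b_k$ and $\sqrt D\,b_k'$ be the indicator vectors of the $k$-th rows of the two subsets. Apply Lemma B.1 with $Z=0$ and $c_0=p+1$.

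Give the examples of the sequences ending at the $b_k$ to the first agent, and those of the sequences ending at the $b'_k$ to the second. Split the weight of every other example evenly. Each agent then holds half of the total weight, so doubling its weights defines a local loss that satisfies Assumption 3.2. No communication is needed to build the instance.

Here $\mathcal R=I$. If the $k$-th rows are disjoint, then $\beta_k\,b_k'^\top b_k=0$. Otherwise its supremum is at least $2^{-2p-1}\kappa^{-p}$, which exceeds $3\kappa^{-p-1}$. Let $c_p=c_0+c_1$. If the subsets intersect, (11) shows that every $\kappa^{-c_p}$-optimal point lies in a box whose rows intersect.

After running the protocol, the first agent sends the index of the box containing its output, together with its row for that box. This takes $D+O(\log K)$ bits, and the second agent then decides intersection with error at most $1/3$. The protocol itself must therefore exchange

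$$\Omega(KD)=\Omega(d\kappa^{p/2}/L^{2p})$$

bits. ∎
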